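# THE TWO FORMS OF HALF-QUADRATIC REGULARIZATION CAN RESTORE DIFFERENT SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Huber-regularized cost-function can have many minimizers. We ask which one is computed by the multiplicative and by the additive form of half-quadratic regularization. If the regularization operator has full row rank, the two forms agree from every starting point only when the minimizer is unique. Our main result concerns one-dimensional zooming by a factor $N$, started from a constant signal. It holds on an open set of data: a monotone transition between two plateaus, with restored contrast below $1/20$ of the total variation weight. As the Huber threshold tends to zero with this weight fixed, the multiplicative form returns a staircase. Each coarse pixel of the transition whose value differs from the mean of the data contains at most one jump, possibly shared by two adjacent positions. The additive form returns a minimizer of the same cost-function whose increments are all $O(N^{-1/2})$.

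## 1. INTRODUCTION

A signal $x\in\mathbb R^n$ is to be restored from data $y$ by minimizing

$$J(x)=\tfrac12\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx),\tag{1}$$

where $\beta>0$ and $\phi$ is the Huber potential with threshold $\alpha>0$,

$$\phi(t)=\begin{cases}t^2/2&\text{if }|t|\le\alpha,\\ \alpha|t|-\alpha^2/2&\text{if }|t|>\alpha.\end{cases}\tag{2}$$

The matrix $G$ with rows $g_i^T$ is assumed to satisfy

$$\ker A\cap\ker G=\{0\}.\tag{3}$$

We put $\lambda=\alpha\beta$. When $\alpha\to0$ with $\lambda$ fixed, $J$ tends uniformly to $J_0(x)=\frac12\|Ax-y\|^2+\lambda\|Gx\|_1$. For first-order differences this is the total variation cost-function.

Half-quadratic (HQ) regularization minimizes $J$ through a sequence of least-squares problems. Its *multiplicative* form is due to Geman and Reynolds [1], and its *additive* form to Geman and Yang [2]. Nikolova and Ng [3] compared the two, assuming that $A^TA$ is invertible or that $\phi''>0$. Either assumption makes the minimizer unique, so that both forms lead to the same signal. However, the second fails for the potential (2) used in their experiments, and the first fails in zooming and inpainting. The minimizers may then fill a polytope of positive dimension, as they do for the lasso [7]. Later comparisons [4, 5] and complexity bounds [6] concern speed. We know of no result saying which minimizer each form selects.

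Related work suggests an answer. Continuous-time reweighted least squares is a mirror descent [8], and mirror descent tends to select a Bregman projection of its starting point [9]. For the flow of a two-layer diagonal network with vanishing initialization, the selected $\ell_1$ minimizer is the one of maximal entropy [10]. One would therefore expect both HQ forms to spread an edge over the positions that the cost-function cannot tell apart.

We show that in zooming, under the assumptions of Section 2.4, the multiplicative form does the opposite (Theorem 1), while the additive form does spread the edge (Theorem 2). The additive form builds $Gx$ as a sum of dual vectors, and the multiplicative form builds it as a product. The factors are affine on each coarse pixel, so their product is log-concave, and it becomes sharply peaked as $\alpha\to0$. The effect of such second-order terms of the logarithm on a limit point was studied in [11] for gradient descent on diagonal networks. The main difficulty here is to show that the product is never reset by the Huber threshold. Theorem 3 shows that, for $G$ of full row rank, the forms disagree from some starting point whenever the minimizer is not unique.

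## 2. SOME FACTS ABOUT THE TWO ITERATIONS

We write $u^{(k)}=Gx^{(k)}$ and call its entries *increments*.

### 2.1. Multiplicative form

With the weights $w_i^{(k)}=\max\{\alpha,|u_i^{(k)}|\}$, the iteration is

$$x^{(k)}=\arg\min_x\ \tfrac12\|Ax-y\|^2+\frac\lambda2\sum_i\frac{(g_i^Tx)^2}{w_i^{(k-1)}}.\tag{4}$$

The dual vector $z_i^{(k)}=u_i^{(k)}/w_i^{(k-1)}$ satisfies

$$A^T(Ax^{(k)}-y)+\lambda G^Tz^{(k)}=0.\tag{5}$$

Since $w_i^{(k)}=\max\{\alpha,w_i^{(k-1)}|z_i^{(k)}|\}$, a start with $u^{(0)}=0$ gives

$$w_i^{(k)}=\alpha\max_{0\le j\le k}\ \prod_{l=j+1}^k|z_i^{(l)}|.\tag{6}$$

### 2.2. Additive form

With $s_i^{(k)}=u_i^{(k)}-\phi'(u_i^{(k)})$, the iteration is

$$x^{(k)}=\arg\min_x\ \tfrac12\|Ax-y\|^2+\frac\beta2\|Gx-s^{(k-1)}\|^2.\tag{7}$$

Now (5) holds with $z^{(k)}=(u^{(k)}-s^{(k-1)})/\alpha$. If $|u_i^{(k-1)}|\ge\alpha$ and $u_i^{(k-1)}$ has sign $\sigma_i$, then

$$u_i^{(k)}=u_i^{(k-1)}+\alpha(z_i^{(k)}-\sigma_i).\tag{8}$$

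### 2.3. Existence of the limits

The next lemma is an instance of the error-bound argument of Luo and Tseng [12].

**Lemma 1** *Both forms decrease $J$ and converge to a minimizer. For starting points in a bounded set, there is a constant $C$ such that*

$$\sum_{k\ge0}\|x^{(k+1)}-x^{(k)}\|\le C\big(J(x^{(0)})-\min J\big)^{1/2}.$$

*Proof.* Each step minimizes a quadratic majorant of $J$ tangent at $x^{(k)}$. By (3), the sublevel sets of $J$ are compact. On such a set the Hessians of the majorants are bounded and uniformly positive definite. Hence

$$J(x^{(k)})-J(x^{(k+1)})\ge c\|x^{(k+1)}-x^{(k)}\|^2\ge c'\|\nabla J(x^{(k)})\|^2 .$$

The map $\nabla J$ is piecewise affine, and the inverse of such a map is locally upper Lipschitz [13]. So, on a sublevel set, the distance from $x$ to the minimizers is at most $C\|\nabla J(x)\|$. By convexity, $J-\min J\le C\|\nabla J\|^2$ there. Thus $J(x^{(k)})-\min J$ decays geometrically, and the claim follows. ⋄

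We denote the two limits by $x^M$ and $x^A$, and their increments by $u^M$ and $u^A$.

### 2.4. The zooming problem

Let $n=mN$ with $N\ge2$. The entry $(Ax)_c$, for $c=1,\dots,m$, is the mean of $x$ over the $c$th block of $N$ samples. The operator $G$ takes first-order differences. We index them by position:

$$u_t=x_{Nt+1}-x_{Nt},\qquad t\in T=\{1/N,2/N,\dots,m-1/N\}.$$

The interval $[c-1,c]$ is *cell* $c$, and the integers are *nodes*.

Fix integers $1\le p<q\le m-1$. Cells $1,\dots,p$ and $q+1,\dots,m$ are the *plateaus*, and the others are the *transition cells*. Put $F=T\cap[p,q]$. Let $\mu_-$ and $\mu_+$ be the means of $y$ on the two plateaus, and $\bar y$ its overall mean. Define

$$v_c=\begin{cases}\mu_-+\lambda/p&\text{if }c\le p,\\ y_c&\text{if }p<c\le q,\\ \mu_+-\lambda/(m-q)&\text{if }c>q,\end{cases}$$

together with $d_b=v_{b+1}-v_b$ and the *restored contrast* $\delta=\sum_{b=p}^qd_b$. Our assumptions are:

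- **(H1)** $|y_c-\mu_-|<\dfrac{\lambda}{6p^2}$ for $c\le p$, and $|y_c-\mu_+|<\dfrac{\lambda}{6(m-q)^2}$ for $c>q$.
- **(H2)** $d_b>0$ for $p\le b\le q$, and $\delta<\lambda/20$.

They define an open set of data and do not involve $N$.

Dividing $x$, $y$ and $\alpha$ by $\lambda$, we take $\lambda=1$ in all proofs about zooming. Equation (5) then says that $z$ is the restriction to $T$ of a continuous function, affine on each cell, with

$$z(0)=z(m)=0,\qquad z(c)-z(c-1)=(Ax-y)_c.\tag{9}$$

With $\Lambda_b(t)=(1-|t-b|)_+$, we also have

$$(Ax)_{b+1}-(Ax)_b=\sum_{t\in T}\Lambda_b(t)u_t.\tag{10}$$

Let $z^*$ be defined by (9) with $v$ in place of $Ax$. Then $z^*=1$ on $[p,q]$, and (H1) gives

$$|z^*(t)-t/p|\le\frac{1-t/p}{6p}\qquad(0\le t\le p),\tag{11}$$

with a symmetric bound on $[q,m]$. In particular $|z^*|<1$ outside $[p,q]$. Since $G^Tz^*=A^T(y-v)$,

$$J_0(x)-\min J_0=\tfrac12\|Ax-v\|^2+\sum_{t\in T}\big(|u_t|-z^*(t)u_t\big).\tag{12}$$

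So the minimizers of $J_0$ are all the nondecreasing signals with block means $v$ that are constant on the plateaus. They include both ramps and staircases. As $0\le J_0-J\le n\alpha/2$, the right side of (12) is at most $n\alpha/2$ at every minimizer of $J$.

## 3. THE MINIMIZER SELECTED BY THE MULTIPLICATIVE FORM

**Theorem 1** *Fix a zooming problem and a weight $\lambda$ satisfying (H1) and (H2). Put $\beta=\lambda/\alpha$ and start (4) from a constant signal. There are $\alpha_0,\gamma>0$ such that for all $\alpha<\alpha_0$:*

*(i) $u_t^M\ge\alpha$ for $t\in F$, and $|u_t^M|\le\alpha^\gamma$ for $t\notin F$;*

*(ii) in each transition cell $[c-1,c]$ with $y_c\ne\bar y$, there are at most two positions where $u_t^M>\alpha^\gamma$, and if there are two they are adjacent.*

*Proof.* Constants in $O(\cdot)$ may depend on $y,m,N$, but not on $\alpha$ or $k$. Throughout, $\alpha$ is below a threshold independent of $k$. The two plateaus are treated alike, so we write the formulas for the left one.

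The iterates do not depend on the value of the starting constant, so take $x^{(0)}=0$. Then $J(x^{(k)})\le J(0)$ and (9) give $|z^{(k)}|\le K:=\max\{2,\sqrt m\|y\|\}$. Put

$$\ell=\log\frac1\alpha,\qquad M=2\sqrt\delta<1,\qquad \tau=1-\frac1{4mN},\qquad \kappa=\frac{\log(1/\tau)}{2\log K}<\frac12 .$$

**Step 1: elimination of the plateaus.** Consider one iterate, and let $\eta=z-z^*$. By (9) and (10),

$$2\eta(b)-\eta(b-1)-\eta(b+1)=d_b-\sum_{t\in T}\Lambda_b(t)u_t\qquad(1\le b<m).\tag{13}$$

For $b<p$ we have $d_b=0$. Solving these equations gives

$$z(t)=z^*(t)+\frac tp\,\eta(p)-(\mathcal Ku)(t)\qquad(t<p),\tag{14}$$

where $\mathcal K$ is a fixed matrix acting on $(u_t)_{t<p}$.

Now add to the equation at $p$ those at $b<p$, multiplied by $b/p$, and proceed likewise at $q$. The vector $\zeta=(z(b))_{b=p}^q$ then satisfies

$$L(\zeta-\mathbf 1)=d-e-Bu.\tag{15}$$

Here $(Bu)_b=\sum_{t\in F}\Lambda_b(t)u_t$. The vector $e$ vanishes except at $p$ and $q$, with $e_p=\sum_{t<p}(t/p)u_t$. The symmetric matrix $L$ is defined by

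$$f^TLf=\sum_{b=p}^{q-1}(f_{b+1}-f_b)^2+\frac{f_p^2}p+\frac{f_q^2}{m-q}.$$

We shall prove the following for all $k\ge0$:

- (a) $\sum_{t\in F}w_t^{(k)}\le M$.
- (b) $w_t^{(k)}\le\alpha^\kappa$ for $t\notin F$.
- (c) On $[p,q]$, the functions $z^{(1)},\dots,z^{(k)}$ are positive and $P_k:=\sum_{j=1}^k\log z^{(j)}\ge0$.

These hold for $k=0$. In Steps 2–6 we assume them for all indices below $k$ and prove them for $k$. The estimates obtained along the way hold at the earlier iterations too. We omit the superscript $(k)$.

**Step 2: positivity.** By (b), $u_t=O(\alpha^\kappa)$ off $F$, so $|e_b|\le d_b/2$. Let $W=B\,\mathrm{diag}(w_t^{(k-1)})_{t\in F}B^T$. Then $Bu=W\zeta$, and (15) reads

$$(L+W)\zeta=(d-e)+L\mathbf 1.\tag{16}$$

The matrix $L+W$ is tridiagonal and positive definite. By (a), its diagonal entries are at most $3$, and the entries next to the diagonal are at most $-1+M/4\le-3/4$. Its inverse is therefore entrywise nonnegative. The right side of (16) is positive, so $\zeta>0$. The individual rows of (16) now give

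$$\zeta_p\ge\frac1{3p},\qquad \zeta_q\ge\frac1{3(m-q)},\qquad \frac14\le\frac{\zeta_{b+1}}{\zeta_b}\le4.\tag{17}$$

Thus $P_k$ is defined, and (c) at the earlier indices yields

$$u_t^{(j)}=\alpha\exp P_j(t)\qquad(t\in F,\ 1\le j\le k).\tag{18}$$

**Step 3: proof of (a).** We have $\sum_{t\in F}u_t=\mathbf 1^TW\zeta$. Split $\zeta=\zeta'+\zeta''$ according to the two terms on the right of (16). Since $\zeta'\ge0$ and $L\mathbf 1\ge0$,

$$\mathbf 1^TW\zeta'\le\mathbf 1^T(d-e)=\delta+O(\alpha^\kappa).$$

For the second part,

$$\mathbf 1^TW\zeta''=\min_f\big\{f^TLf+(\mathbf 1-f)^TW(\mathbf 1-f)\big\}\le\frac{2M}{2+M}\le M-\frac{4\delta}3 .$$

The first inequality comes from taking $f$ constant, as $\mathbf 1^TL\mathbf 1\le2$ and $\mathbf 1^TW\mathbf 1\le M$. Since $w_t\le u_t+\alpha$ on $F$, (a) follows. By (18),

$$P_j(t)\le\ell\qquad(t\in F,\ j\le k).\tag{19}$$

**Step 4: proof of (b).** For $t\in T$ with $t<p$, formulas (11), (14) and (17) give

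$$|z(t)|\le\Big(1-\frac{1-t/p}2\Big)\zeta_p+O(\alpha^\kappa)\le\tau\zeta_p.\tag{20}$$

Consider a product with $h=k-j$ factors in (6). It is at most $K^h$. By (20), it is also at most $\tau^hw_p^{(k)}/w_p^{(j)}\le\tau^h/\alpha$. Use the first bound when $h\le\ell/(2\log K)$ and the second otherwise. This gives $w_t\le\max\{\alpha^{1/2},\alpha^\kappa\}=\alpha^\kappa$.

**Step 5: a bound on the total curvature.** For each transition cell $c$, put

$$E_{k,c}=\frac{(\zeta_c-\zeta_{c-1})^2}{\zeta_c\zeta_{c-1}},$$

and define

$$E_k=\sum_cE_{k,c},\qquad R_k=\frac{(\zeta_p-1)^2}{p\,\zeta_p}+\frac{(\zeta_q-1)^2}{(m-q)\zeta_q},\qquad X_k=\sum_{t\notin F}(w_t^{(k)}-\alpha).$$

We first control $e$ in a way that can be summed over arbitrarily many iterations. Off $F$ we have $u_t=\alpha z(t)+O(X_{k-1})$. Substituting this into (14) gives, on the left plateau,

$$z=(I+\alpha\mathcal K)^{-1}z^*+O(|\zeta_p-1|+X_{k-1}).$$

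Hence there is a vector $\bar e=O(\alpha)$, supported on $\{p,q\}$ and independent of $k$, such that

$$e_b=\bar e_b+O(\alpha|\zeta_b-1|+X_{k-1})\qquad(b=p,q).\tag{21}$$

Let $\tau'=(1+\tau)/2$. The update of the weights implies

$$w_t^{(k)}-\alpha\le\tau'(w_t^{(k-1)}-\alpha)+(|z(t)|-\tau')_+\,w_t^{(k-1)}.$$

For $t<p$, by (20), the last term vanishes unless $\zeta_p>\tau'/\tau$. In that case $R_k$ is bounded below by a positive constant. So $X_k\le\tau'X_{k-1}+O(\alpha^\kappa R_k)$, and since $X_0=0$,

$$\sum_{j=1}^kX_j=O\Big(\alpha^\kappa\sum_{j=1}^kR_j\Big).\tag{22}$$

Next, multiply row $b$ of (15) by $1-1/\zeta_b$ and sum:

$$E_k+R_k=\sum_b(d_b-e_b)\Big(1-\frac1{\zeta_b}\Big)+\sum_{t\in F}u_t\Big(\sum_b\frac{\Lambda_b(t)}{\zeta_b}-1\Big).$$

For $t=c-1+\theta$ with $0\le\theta\le1$, a direct expansion gives

$$z(t)\sum_b\frac{\Lambda_b(t)}{\zeta_b}=1+\theta(1-\theta)E_{k,c}.$$

We use this identity together with $u_t=w_t^{(k-1)}z(t)$, property (a), the bounds (17) and (21), and $1-1/\zeta_b\le\log\zeta_b$. The result is

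$$\tfrac34E_k+R_k\le\sum_b(d_b-\bar e_b)\log\zeta_b+\sum_{t\in F}(w_t^{(k-1)}-u_t^{(k)})+O(\alpha R_k+X_{k-1}).$$

Sum this inequality over iterations $1,\dots,k$. By (19), the first term contributes at most $(\delta+O(\alpha))\ell$. The second telescopes to at most $n\alpha$, because $w^{(j)}=u^{(j)}$ on $F$ for $1\le j<k$. By (22), the last is absorbed by $\sum_jR_j$. Therefore $\sum_{j\le k}E_j\le2\delta\ell$.

Put $\Gamma_c=4\sum_{j\le k}E_{j,c}$. Inside cell $c$, for $j\le k$, (17) gives

$$0\le-P_j''(t)=\sum_{l=1}^j\frac{(\zeta_c^{(l)}-\zeta_{c-1}^{(l)})^2}{z^{(l)}(t)^2}\le\Gamma_c,\qquad\text{and}\qquad\sum_c\Gamma_c\le8\delta\ell.\tag{23}$$

We set $\Gamma_c=0$ for plateau cells.

**Step 6: proof of (c).** Call a node $b\in[p,q]$ *active at iteration $j$* if $(Bu^{(j)})_b>d_b/2$. We claim that in this case

$$P_j(b)\ge\ell-\varepsilon_b,\qquad\text{where }\varepsilon_b=\Gamma_b+\Gamma_{b+1}+C\tag{24}$$

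for a constant $C>0$.

Indeed, some $t\in F$ with $|t-b|<1$ has $u_t^{(j)}>d_b/(2N)$, so $P_j(t)\ge\ell-O(1)$. If $t=b$ we are done. Otherwise $t$ is interior to a cell $c$ adjacent to $b$, say $t>b$. Then $t+1/N$ lies in the same closed cell, and $P_j(t+1/N)\le\ell$. Taylor's formula and (23) give $P_j'(t)\le\Gamma_c/(2N)+O(1)$. A second application gives

$$P_j(b)\ge P_j(t)-(t-b)P_j'(t)-\Gamma_c/2\ge\ell-\Gamma_c-O(1),$$

which proves (24). By (23) and (H2),

$$\sum_b\varepsilon_b\le16\delta\ell+O(1)<\ell.\tag{25}$$

If $b$ is inactive at iteration $j$, then (15) gives $(L(\zeta^{(j)}-\mathbf 1))_b\ge0$. This says that $\zeta_b^{(j)}$ is at least a weighted average of its neighbors, with the value $1$ serving as outer neighbor at $p$ and $q$. By concavity of the logarithm,

$$(L\log\zeta^{(j)})_b\ge0.\tag{26}$$

We combine this with the discrete minimum principle for $L$: if $(Lf)_b\ge0$ for all $b$ outside a set $S$, then $f\ge\min\{0,\min_Sf\}$ at every node.

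List the nodes that have been active up to iteration $k$ as $b_1,b_2,\dots$, so that their last active iterations satisfy $j_1\ge j_2\ge\cdots$. During iterations $j_a+1,\dots,k$, only $b_1,\dots,b_{a-1}$ can be active. By (26), the minimum principle applies to $f=P_k-P_{j_a}$ with this set of nodes. Using (19) and (24), we obtain

$$\ell-P_k(b_a)\le\varepsilon_{b_a}+\max\Big\{0,\ \max_{a'<a}\big(\ell-P_k(b_{a'})\big)\Big\}.$$

Induction on $a$ gives $\ell-P_k(b_a)\le\varepsilon_{b_1}+\dots+\varepsilon_{b_a}$. By (25), $P_k>0$ at every node that has been active.

The minimum principle, now applied to $f=P_k$, gives $P_k\ge0$ at all nodes of $[p,q]$. As $P_k$ is concave on each cell, (c) follows. This completes the induction. Letting $k\to\infty$ in (b), (c) and (18) proves (i) for any $\gamma\le\kappa$.

**Step 7: concentration.** Let $c$ be a transition cell with $y_c\ne\bar y$, and put $k_0=\lfloor\ell/(2\log K)\rfloor$. For $1\le j\le k_0$, formula (6) shows that all increments are at most $\sqrt\alpha$ in absolute value. By (9) the residuals sum to zero, so $(Ax^{(j)})_c=\bar y+O(\sqrt\alpha)$. The slope of $z^{(j)}$ on cell $c$ is therefore $\bar y-y_c+O(\sqrt\alpha)$.

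By the expression in (23), there is a constant $\omega>0$ such that $P_k''\le-\omega\ell$ on this cell for every $k\ge k_0$. If $t<t'$ are non-adjacent positions in the cell, it follows that

$$P_k(t)+P_k(t')\le P_k(t+1/N)+P_k(t'-1/N)-\frac{\omega\ell}{N^2}\le2\ell-\frac{\omega\ell}{N^2}.$$

By (18), $u_t^{(k)}u_{t'}^{(k)}\le\alpha^{\omega/N^2}$. The bound passes to the limit, and (ii) holds for $\gamma\le\omega/(2N^2)$. ⋄

## 4. THE MINIMIZER SELECTED BY THE ADDITIVE FORM

Part (i) below is the classical Fejér monotonicity of forward-backward iterations; see [14].

**Theorem 2** *Start (7) from a point with $Gx^{(0)}=0$.*

*(i) For all $A$ and $G$ satisfying (3), and every minimizer $\hat x$ of $J$, we have $\|Gx^A\|\le2\|G\hat x\|$.*

*(ii) For the zooming problem under (H1) and (H2), with $\lambda$ fixed,*

$$\limsup_{\alpha\to0}\|u^A\|\le\frac{6\delta}{\sqrt{\rho N}},\qquad\text{where }\ \rho=\frac{\min_{p\le b\le q}d_b}{\max_{p\le b\le q}d_b}.$$

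*Proof.* (i) Let $\hat u=G\hat x$ and $\hat s_i=\hat u_i-\phi'(\hat u_i)$. Subtract $\nabla J(\hat x)=0$ from (5), and take the scalar product with $x^{(k)}-\hat x$. This gives

$$\|u^{(k)}-\hat u\|^2\le(s^{(k-1)}-\hat s)^T(u^{(k)}-\hat u).$$

Since $t\mapsto t-\phi'(t)$ is $1$-Lipschitz, $\|u^{(k)}-\hat u\|$ is nonincreasing. Hence $\|u^A-\hat u\|\le\|\hat u\|$.

(ii) We construct a minimizer with small increments. Let $\nu_b$ be the uniform probability vector on $\{t\in F:|t-b|\le\rho/8\}$. These sets are disjoint, and each has at least $\rho N/8$ points.

The matrix $Q$ with columns $B\nu_b$ has column sums $1$ and satisfies $\|Q-I\|_{\infty\to\infty}\le3\rho/8$. So $\|Q^{-1}-I\|_{\infty\to\infty}\le3\rho/5$. By (10) and (12), the vector $d'=B(u^M-\alpha\mathbf 1)$ tends to $d$ as $\alpha\to0$. Hence $a=Q^{-1}d'$ is positive for small $\alpha$, and $\sum_ba_b\to\delta$.

Define $\hat u=\alpha\mathbf 1+\sum_ba_b\nu_b$ on $F$, and $\hat u=u^M$ elsewhere. Then $B\hat u=Bu^M$, so by (10) there is $\hat x$ with $G\hat x=\hat u$ and $A\hat x=Ax^M$. On $F$, the vectors $\hat u$ and $u^M$ have the same sum. By Theorem 1(i), the entries of both lie in $[\alpha,\infty)$ there, where $\phi$ is affine. Thus $J(\hat x)=J(x^M)$, and $\hat x$ is a minimizer. Finally,

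$$\limsup_{\alpha\to0}\|\hat u\|^2\le\frac{8\delta^2}{\rho N},$$

and (i) gives the claim. ⋄

## 5. COMPARISON OF THE TWO LIMITS

**Corollary 1** *Assume (H1), (H2), and $y_c\ne\bar y$ in all transition cells. Start both forms from a constant signal and keep $\lambda$ fixed. Then*

$$\liminf_{\alpha\to0}\|u^M\|_\infty\ge\tfrac14\max_bd_b,\qquad\limsup_{\alpha\to0}\|u^A\|_\infty\le\frac{6\delta}{\sqrt{\rho N}}.$$

*Proof.* By (10) and (12), $\sum_t\Lambda_b(t)u_t^M\to d_b$. By Theorem 1, all but at most four terms of this sum are $O(\alpha^\gamma)$. This gives the first bound, and the second follows from Theorem 2. ⋄

The first bound does not depend on $N$. So for small $\alpha$ the ratio $\|u^M\|/\|u^A\|$ is at least of order $\sqrt N$, and Theorem 2(i) has no multiplicative analogue with an absolute constant. This order is the largest possible: by (12), the ratio for any two minimizers is at most $\sqrt{N(q-p)+1}+o(1)$.

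If the starting point is free, disagreement requires no special structure of $A$.

**Theorem 3** *Let $G$ have full row rank, and fix $A$, $y$, $\alpha$, $\beta$ with (3). The two forms have the same limit from every common starting point if and only if $J$ has a unique minimizer.*

*Proof.* Sufficiency follows from Lemma 1. Suppose that the set $X$ of minimizers has more than one point. Along a segment in $X$, every convex term of (1) is affine. So $Ax$ and all $\phi'(g_i^Tx)$ are constant on $X$.

Let $V$ be the span of the vectors $G(x-x')$ with $x,x'\in X$. By (3), $V\ne\{0\}$. Let $S$ be the union of the supports of the vectors in $V$. For $i\in S$, on the relative interior of $X$, we have $|g_i^Tx|>\alpha$ with a fixed sign $\sigma_i$. Since $V\subset G(\ker A)$, the optimality condition and (5) give, for both forms,

$$\sum_{i\in S}\sigma_ih_i=0,\qquad h^Tz^{(k)}=0\qquad(h\in V).\tag{27}$$

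Choose $\hat x$ in the relative interior of $X$, and put $\hat u=G\hat x$. We may require that $|\hat u_i|=|\hat u_j|$, for $i,j\in S$, only when $\sigma_ig_i^Tx=\sigma_jg_j^Tx$ on all of $X$. Let $D$ be diagonal, with entries $1/|\hat u_i|$ on $S$ and $0$ elsewhere.

The space $V$ is not invariant under $D$. Otherwise it would contain an eigenvector $h$ of $D$. On the support of $h$, $|\hat u_i|$ would be constant, and so would $\sigma_ih_i$, by the choice of $\hat x$. This contradicts (27). Hence there are $h\in V$ and $f\perp V$ with $f^TDh\ne0$.

As $G$ is onto, we can choose $\xi$ with $G\xi=f$. Start both forms from $\hat x+\varepsilon\xi$, with $\varepsilon>0$ small. Then $J(x^{(0)})-\min J=O(\varepsilon^2)$, so by Lemma 1 both trajectories have length $O(\varepsilon)$. In particular $\sigma_iu_i^{(k)}>\alpha$ for all $k$ and all $i\in S$.

For the additive form, (8) and (27) show that $u^{(k)}-\hat u$ remains orthogonal to $V$. Its limit belongs to $V$, so $u^A=\hat u$.

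For the multiplicative form, $u_i^{(k)}/u_i^{(k-1)}=\sigma_iz_i^{(k)}$ on $S$. By (27), the linear term of the logarithm cancels, and

$$\sum_{i\in S}\sigma_ih_i\log\frac{u_i^{(k)}}{u_i^{(k-1)}}=O\big(\|u^{(k)}-u^{(k-1)}\|^2\big).$$

Summing over $k$, and using $u^{(0)}=\hat u+\varepsilon f$, we get

$$\sum_{i\in S}\sigma_ih_i\log\frac{u_i^M}{\hat u_i}=\varepsilon f^TDh+O(\varepsilon^2)\ne0.$$

Thus $u^M\ne u^A$. ⋄

## 6. THE CASE OF A SINGLE EDGE

With one transition cell, the multiplicative limit can be found exactly.

**Corollary 2** *In Theorem 1, let $q=p+1$ and $y_q\ne\bar y$. As $\alpha\to0$, $u^M$ converges to a single jump of height $\delta$ at $t^*=p+d_q/\delta$. If $t^*\notin T$, the jump is shared by the two nearest positions, with barycenter $t^*$.*

*Proof.* By Theorem 1, every limit point of $u^M$ is nonnegative and supported on at most two adjacent positions of $[p,q]$. By (10) and (12), it satisfies $\sum_tu_t=\delta$ and $\sum_t(t-p)u_t=d_q$. Only one vector has these properties. ⋄

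For example, let $m=2p+1$, and observe a step of height $h$ located at $p+\theta$, with $0<\theta<1$:

$$y=(0,\dots,0,\,(1-\theta)h,\,h,\dots,h).$$

Assumptions (H1) and (H2) hold whenever

$$20h\le\lambda<ph\min\{\theta,1-\theta\},$$

which is a wide range for long plateaus. If $\theta\ne1/2$, then as $\alpha\to0$ the multiplicative form returns a sharp edge at

$$t^*=p+\theta+\frac{(2\theta-1)\lambda}{ph-2\lambda}.$$

It locates the edge inside the coarse pixel, up to the last term, which comes from the shrinkage of the plateaus. The cost-function does not favor this answer, since the blurred signal returned by the additive form has exactly the same cost.

If $\theta=1/2$, then $y_q=\bar y$. By symmetry, every $z^{(k)}$ is constant on $[p,q]$, and both forms return a linear ramp there. So the condition $y_c\ne\bar y$ cannot be removed from Theorem 1(ii). It also follows that, in the limit $\alpha\to0$, an arbitrarily small change of $y_q$ turns the output of the multiplicative form from a ramp into a step.

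## 7. CONCLUDING REMARKS

Without uniqueness, choosing an HQ form also means choosing a restored signal. In the zooming problem studied here, the staircase is produced by the multiplicative iteration and is not imposed by the cost-function.

Theorem 1 is asymptotic in $\alpha$, and we have not optimized $\alpha_0$, $\gamma$ or the constant $1/20$. For several transition cells it gives the form of the limit but not the positions of the jumps. Larger contrasts, non-monotone data and two-dimensional images remain open.
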